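\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vb}{\bm{b}} \newcommand{\ve}{\bm{e}} \newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}} \newcommand{\vv}{\bm{v}} \newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}} \newcommand{\vy}{\bm{y}} \newcommand{\vz}{\bm{z}}
\newcommand{\vA}{\bm{A}} \newcommand{\vB}{\bm{B}} \newcommand{\vI}{\bm{I}}
\newcommand{\vM}{\bm{M}} \newcommand{\vQ}{\bm{Q}} \newcommand{\vU}{\bm{U}}
\newcommand{\vX}{\bm{X}} \newcommand{\vY}{\bm{Y}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of the Spectral Method for\\
Union of Subspaces-Based Random Geometry Graphs}
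\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Points sampled from two subspaces can be clustered by thresholding their inner
products and applying the spectral method to the resulting graph.
Li and Gu bounded the error rate of this procedure.
This paper gives a short, self-contained proof of their theorem, based on the
fact that each row of the adjacency matrix is subgaussian given the other points.
The proof uses neither decoupling nor a matrix concentration inequality.
It also removes the affinity condition and the logarithmic factor from the
theorem, and makes the failure probability exponentially small.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the Union of Subspaces (UoS) model, each class of a high-dimensional data set
occupies its own low-dimensional subspace.
Subspace Clustering (SC) is the problem of recovering the classes from unlabeled
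points; \citet{vidal2011} surveys its algorithms and applications.
Many SC algorithms join similar points by edges and then split the resulting
Random Geometry Graph (RGG) by its leading eigenvectors.

\citet{ligu2019} analyzed the most basic algorithm of this kind, Thresholding
Inner-Product Subspace Clustering (TIP-SC).
Their main theorem shows that it labels almost all points correctly, even for
nearly coincident subspaces and with fewer samples than dimensions.
The obstacle is that the edges are dependent, and their proof meets it with
separate estimates for connection probabilities, degrees, pairs of edges and the
third eigenvalue.
For a dense graph with independent edges, one Chernoff bound and a union bound
over a net would control all the fluctuations. This suggests a question:
\begin{itemize}
\item Can the Chernoff-and-net argument be run directly on the graph of TIP-SC?
\end{itemize}

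We show that it can.
A Chernoff bound uses independence only to split the expectation of a product.
For the edges at one vertex, the Brascamp--Lieb inequality on the sphere gives
such a splitting, and the only price is the operator norm of the data matrix.
This leads to Theorem~\ref{thm:main}, which contains the theorem of Li and Gu.
The appendix proves the three auxiliary facts we need, including that inequality.

\subsection{Related Works and Challenges}

\subsubsection{Analysis of Random Graphs for UoS}

Early guarantees for SC show that no edge joins different subspaces
\citep{soltanolkotabi2012} and that each class is connected \citep{heckel2015}.
The graph of TIP-SC may have many edges between the classes, so it calls for a
spectral estimate.
\citet{wang2022} use a similar graph to initialize the $K$-subspaces method.

The closest work, and the only earlier proof of the theorem that we know, is
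\citet{ligu2019}.
It restricts to an event on which norms and inner products are typical, and there
approximates the conditional edge probabilities by Gaussian tails.
It then controls the degrees by Bernstein's inequality, and the third eigenvalue
by decoupling, edge covariance estimates and the matrix Bernstein method.
We replace all of this concentration analysis by one bound on the norm of the
centered adjacency matrix.

\subsubsection{Analysis of Spectral Method for Dependent Edges}

Spectral bounds for other RGGs have been proved by the trace method
\citep{liu2022,lischramm2023}.
A more recent approach combines decoupling with matrix concentration
\citep{kaushik2025,fernandez2026}.
The second of these papers handles sparse threshold graphs; it needs a harmonic
analysis of the kernel and loses a factor $\sqrt{\log N}$ in one term.
\citet{amini2021} treat Lipschitz kernels, which exclude a hard threshold.

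Our tools have the following origins.
The spherical Brascamp--Lieb inequality and its heat flow proof are due to
\citet{carlen2004} and \citet{barthe2006}; see also
\citet[Section~3.1]{barthe2011}.
\citet{mahabadi2026} use it in place of independence in a Chernoff bound for
random Fourier features.
Related subgaussian bounds for signs of well-conditioned Gaussian vectors appear
in \citet{barber2018} and \citet{zou2026}.
Lemma~\ref{lem:form} uses the standard vertex exposure martingale, and its last
step is modeled on \citet{bobkov1999}.
What we add is the application to this graph, with Brascamp--Lieb exponents
chosen so that the relative position of the subspaces drops out
(Lemma~\ref{lem:row}).

\section{Preliminaries and Problem Formulation}

We work in the semi-random model of \citet{soltanolkotabi2012}, as Li and Gu do.
Fix two $d$-dimensional subspaces $S_1,S_2$ of $\mathbb{R}^n$.
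The points $\vx_1,\dots,\vx_N$ are independent; $N/2$ of them are uniform on the
unit sphere of $S_1$, and the other $N/2$ on that of $S_2$.
Algorithm~\ref{alg:tip} estimates this partition.
Any ties in it may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{TIP-SC \citep{ligu2019}}
\label{alg:tip}
\begin{algorithmic}[1]
\REQUIRE Unit vectors $\vx_1,\dots,\vx_N$ and a threshold $\tau>0$.
\STATE Set $A_{ij}=\bm{1}\{|\langle\vx_i,\vx_j\rangle|\ge\tau\}$ for $i\ne j$,
and $A_{ii}=0$.
\STATE Let $W$ be the plane spanned by eigenvectors for the two largest
eigenvalues of $\vA$.
\STATE Take a unit vector $\vw\in W$ orthogonal to the projection of
$(1,\dots,1)^\top$ onto $W$, and return $\mathrm{sgn}(\vw)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix.
The data matrix is $\vX=[\vx_1,\dots,\vx_N]$.
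With $\vU_1,\vU_2$ orthonormal bases of $S_1,S_2$, put
\[
\mathrm{aff}^2=\frac{\|\vU_1^\top\vU_2\|_F^2}{d},\quad
\kappa=1-\mathrm{aff}^2,\quad
\rho=\frac{N}{2d},\quad
t=\sqrt d\,\tau,\quad
m=\min\{N,d\}.
\]
The probability of an edge is $p$ within a class and $q$ between the classes.
The variable $\theta$ is one coordinate of a uniform unit vector in
$\mathbb{R}^d$.

Let $\vu$ have all entries $1/\sqrt N$, and let $v_i$ be $1/\sqrt N$ on the first
class and $-1/\sqrt N$ on the second.
Since $\vw\in W$, the last step of the algorithm says that $\vw\perp\vu$.
The error rate $\gamma$ is the fraction of indices with $w_iv_i\le0$, minimized
over the global sign of $\vw$.

\section{Error Rate of TIP-SC Algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\tau>0$ and $\kappa>0$,
with probability at least $1-\me^{-N}$,
\[
\gamma\le\frac{C\me^{8t^2}}{t^4}\cdot\frac{1}{\kappa^2\min\{N,d\}}.
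\]
In particular, if $\tau=\Theta(1/\sqrt d)$, then with this probability
$\gamma=O\big(\frac{1+1/\rho}{\kappa^2d}\big)$.
\end{theorem}

Theorem~1 of \citet{ligu2019} assumes $\kappa>c(\log N/d)^{1/4}$ and concludes
that $\gamma=O\big(\frac{(1+1/\rho)\log N}{\kappa^2d}\big)$ with probability
$1-\me^{-\Omega(\log N)}$.
It therefore follows from Theorem~\ref{thm:main}, for all $N$ and $d$, including
$N\ll d$.
Their second theorem, a variant for noisy data, is not treated here.

Li and Gu write the choice of threshold as $\tau=O(1/\sqrt d)$ with $p=O(1)$.
This denotes the dense regime, in which $t$ lies between two positive constants.
A lower bound on $t$ is implicit in their statement and is necessary: as
$\tau\to0$ the graph becomes complete and carries no information.

\section{Proof of Main Result}

We begin with a deterministic reduction, a special case of the argument of
\citet{davis1970}.
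Let $\eta=\|\vA-\ex\vA\|$ and $\delta=N(p-q)/2$.
We claim that, whenever $\delta>0$,
\begin{equation}\label{eq:reduction}
\gamma\le(2\eta/\delta)^2 .
\end{equation}
Since $\gamma\le1$, we may assume $\eta\le\delta/2$. Put
\[
\vB=\vA+p\vI,\qquad
\vM=\ex\vB=\tfrac N2(p+q)\,\vu\vu^\top+\delta\,\vv\vv^\top .
\]
Every unit vector $\vz\in\mathrm{span}(\vu,\vv)$ has
$\vz^\top\vB\vz\ge\delta-\eta\ge\delta/2$.
By the min-max principle, both eigenvalues of $\vB$ on $W$ are at least
$\delta/2$, so $\vw=\vB\vw'$ with $\|\vw'\|\le2/\delta$.
Let $\vQ$ be the orthogonal projection onto $\mathrm{span}(\vu,\vv)^\perp$.
Then $\vQ\vM=0$, and hence
\[
\|\vQ\vw\|=\|\vQ(\vB-\vM)\vw'\|\le2\eta/\delta .
\]
Choose the sign of $\vw$ so that $\alpha=\langle\vw,\vv\rangle\ge0$.
Each index with $w_iv_i\le0$ has $(v_i-\alpha w_i)^2\ge1/N$.
As $\vw\perp\vu$, we get
$\gamma\le\|\vv-\alpha\vw\|^2=1-\alpha^2=\|\vQ\vw\|^2$, which proves
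\eqref{eq:reduction}.

Two tasks remain:
\begin{itemize}
\item Bound $p-q$ from below (Lemma~\ref{lem:gap}).
\item Bound $\eta$ from above, passing from one row (Lemma~\ref{lem:row}) to one
quadratic form (Lemma~\ref{lem:form}) to the norm (Lemma~\ref{lem:norm}).
\end{itemize}
We assume $d\ge3$ in all the lemmas.

\begin{lemma}\label{lem:gap}
If $d\ge8t^2$, then $p-q\ge\frac3{16}\,t\,\me^{-4t^2}\kappa$.
\end{lemma}

\begin{proof}
The variable $T=\sqrt d\,|\theta|$ has the nonincreasing density
$\varphi(s)=\varphi(0)(1-s^2/d)^{(d-3)/2}$ on $[0,\sqrt d)$.
From $\ex T^2=1$ we get $\pr(T\le2)\ge3/4$, so $\varphi(0)\ge3/8$.
Since $1-a\ge\me^{-2a}$ for $0\le a\le1/2$, it follows that
$\varphi\ge\frac38\me^{-4t^2}$ on $[0,2t]$.

Let $R=\|\vU_2^\top\vx\|$, where $\vx$ is uniform on the unit sphere of $S_1$ and
independent of $T$. Then $0\le R\le1$ and $\ex R^2=1-\kappa$.
By rotation invariance, $p=\pr(T\ge t)$ and $q=\pr(RT\ge t)$.
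Using $R(2-R)\le1$,
\[
p-q=\pr(RT<t\le T)\ge\pr\big(t\le T<(2-R)t\big)
\ge\tfrac38\,\me^{-4t^2}\,t\;\ex(1-R).
\]
Finally, $\ex(1-R)\ge\ex(1-R^2)/2=\kappa/2$.
\end{proof}

The next lemma is the key step.
It makes no assumption on the vectors $\vy_j$, so it treats edges within and
between the classes together.

\begin{lemma}\label{lem:row}
Let $\vx$ be uniform on the unit sphere of a $d$-dimensional subspace $S$, and
fix $\vY=[\vy_1,\dots,\vy_k]\in\mathbb{R}^{n\times k}$.
Put $\xi_j=\bm{1}\{|\langle\vx,\vy_j\rangle|\ge\tau\}$.
Then for every $\vb\in\mathbb{R}^k$,
\[
\ex\exp\Big(\sum_jb_j(\xi_j-\ex\xi_j)\Big)
\le\exp\big(2\|\vY\|^2\|\vb\|^2/t^2\big).
\]
\end{lemma}

\begin{proof}
Projecting the $\vy_j$ onto $S$ preserves the $\xi_j$ and does not increase
$\|\vY\|$, and a zero column contributes nothing.
So assume $\vy_j\in S$ and $r_j=\|\vy_j\|>0$.
For real $s$, apply in turn Jensen's inequality, the AM--GM inequality, the bound
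$0\le\xi_j\le|\langle\vx,\vy_j\rangle|/\tau$, and Lemma~\ref{lem:coord}:
\begin{equation}\label{eq:edge}
\ex\me^{s(\xi_j-\ex\xi_j)}
\le\ex\me^{s\xi_j}\,\ex\me^{-s\xi_j}
\le\big(\ex\cosh(s\xi_j)\big)^2
\le\big(\ex\cosh(sr_j\theta/\tau)\big)^2
\le\me^{s^2r_j^2/t^2}.
\end{equation}
Now take $\ve_j=\vy_j/r_j$ and $c_j=r_j^2/(2\|\vY\|^2)$, so that
$\sum_jc_j\ve_j\ve_j^\top=\vY\vY^\top/(2\|\vY\|^2)\preceq\frac12\vI$.
Lemma~\ref{lem:bl}, applied in $S$, and \eqref{eq:edge} with $s=b_j/c_j$ give
\[
\ex\prod_j\me^{b_j(\xi_j-\ex\xi_j)}
\le\prod_j\Big(\ex\me^{(b_j/c_j)(\xi_j-\ex\xi_j)}\Big)^{c_j}
\le\exp\Big(\sum_j\frac{b_j^2r_j^2}{c_jt^2}\Big).
\]
This is the stated bound, because $r_j^2/c_j=2\|\vY\|^2$ for every $j$.
\end{proof}

We combine the rows by revealing the points one at a time.

\begin{lemma}\label{lem:form}
Fix a unit vector $\vz\in\mathbb{R}^N$ and let $Z=\vz^\top(\vA-\ex\vA)\vz$.
For every real $s$,
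\[
\ex\me^{sZ}\le\ex\exp\big(32s^2\|\vX\|^2/t^2\big).
\]
\end{lemma}

\begin{proof}
Put $\beta=32s^2/t^2$ and $K=\ex\me^{\beta\|\vX\|^2}$.
Let $\ex_i$ integrate over $\vx_i$ only, and $\ex_{>i}$ over
$\vx_{i+1},\dots,\vx_N$.
Let $\vX_{<i}$ and $\vX_{>i}$ consist of the columns of $\vX$ before and after
the $i$th; an empty matrix has norm zero.
We have $Z-\ex_iZ=2z_i\sum_{j\ne i}z_j(A_{ij}-\ex_iA_{ij})$.
Lemma~\ref{lem:row}, with $b_j=4sz_iz_j$ and $\vY=[\vX_{<i},\vX_{>i}]$, therefore
gives
\[
\ex_i\,\me^{2s(Z-\ex_iZ)}
\le\exp\big(\beta z_i^2(\|\vX_{<i}\|^2+\|\vX_{>i}\|^2)\big).
\]
The increment $D_i=\ex_{>i}(Z-\ex_iZ)$ depends only on $\vx_1,\dots,\vx_i$, and
$\sum_iD_i=Z$ by telescoping.
By Jensen's inequality, first for the exponential and then for the power
$z_i^2\le1$,
\[
\ex_i\exp\big(2sD_i-\beta z_i^2\|\vX_{<i}\|^2\big)
\le\ex\exp\big(\beta z_i^2\|\vX_{>i}\|^2\big)\le K^{z_i^2}.
\]
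Since $\|\vX_{<i}\|\le\|\vX\|$ and $\sum_iz_i^2=1$, integrating over
$\vx_N,\dots,\vx_1$ in this order yields
\[
\ex\me^{2sZ-\beta\|\vX\|^2}
\le\ex\prod_i\exp\big(2sD_i-\beta z_i^2\|\vX_{<i}\|^2\big)\le K .
\]
By Cauchy--Schwarz,
$(\ex\me^{sZ})^2\le\ex\me^{2sZ-\beta\|\vX\|^2}\cdot\ex\me^{\beta\|\vX\|^2}\le K^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
With probability at least $1-\me^{-N}$, we have $\eta\le288N/(t\sqrt m)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:net} to $\vX\vX^\top$ on $S_1+S_2$, a space of dimension at
most $2d$.
For a fixed unit vector $\vy$, each $\langle\vy,\vx_i\rangle$ is distributed as
$r\theta$ for some $r\in[0,1]$.
Independence and Lemma~\ref{lem:coord} thus give
\[
\ex\me^{d\|\vX\|^2/8}
\le\sum_{\vy\in\mathcal N}\prod_i\ex\me^{d\langle\vy,\vx_i\rangle^2/4}
\le9^{2d}\,2^{N/2}\le\me^{5\max\{N,d\}} .
\]
As $m\max\{N,d\}=Nd$, Jensen's inequality for the power $m/d\le1$ turns this into
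$\ex\me^{m\|\vX\|^2/8}\le\me^{5N}$.

Set $s=t\sqrt m/16$, so that $32s^2/t^2=m/8$.
Apply Lemma~\ref{lem:net} to $\vA-\ex\vA$ on $\mathbb{R}^N$, and
Lemma~\ref{lem:form} with $\pm s$ at each point of the net:
\[
\ex\me^{s\eta/2}\le2\cdot9^N\me^{5N}\le\me^{8N}.
\]
Markov's inequality gives $\pr(\eta>18N/s)\le\me^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=6144^2$.
If $d<\max\{3,8t^2\}$, the exponential series gives
$\me^{8t^2}/t^4\ge32+85t^2>d\ge\kappa^2m$, so the bound is trivial.
Otherwise \eqref{eq:reduction}, Lemma~\ref{lem:gap} and Lemma~\ref{lem:norm} show
that, with probability at least $1-\me^{-N}$,
\[
\gamma\le\Big(\frac{4\eta}{N(p-q)}\Big)^2
\le\Big(\frac{6144\,\me^{4t^2}}{t^2\kappa\sqrt m}\Big)^2 .
\]
The last assertion of the theorem follows from $1/m\le1/d+2/N=(1+1/\rho)/d$.
\end{proof}

\section{Conclusion}

The accuracy of TIP-SC follows from two estimates: $p-q$ is at least of order
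$\kappa$, and $\|\vA-\ex\vA\|$ is at most of order $\sqrt N+N/\sqrt d$.
In the second, the dependence among the edges is paid for only through $\|\vX\|$.

Lemmas~\ref{lem:row}--\ref{lem:norm} hold unchanged for any kernel
$A_{ij}=f(\langle\vx_i,\vx_j\rangle)$ with $f$ measurable and
$|f(a)|\le|a|/\tau$, so they may be of use for other dense RGGs.
They are not sharp for sparse graphs, and we have not tried to optimize the
constants.

\appendix
\section{Auxiliary Lemmas}

The three results below are known. We prove them so that the whole argument can
be checked here.

\begin{lemma}\label{lem:coord}
For every real $s$, $\ex\cosh(s\theta)\le\me^{s^2/(2d)}$.
Also $\ex\me^{d\theta^2/4}\le\sqrt2$.
\end{lemma}

\begin{proof}
For $\vg\sim N(\bm 0,\vI_d)$ we can write $g_1=\|\vg\|\theta$ with independent
factors, and $\ex\|\vg\|^{2k}\ge d^k$ by Jensen's inequality.
Hence $\ex(\sqrt d\,\theta)^{2k}\le\ex g_1^{2k}$ for all integers $k\ge0$.
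Expand in power series and use $\ex\cosh(sg_1/\sqrt d)=\me^{s^2/(2d)}$ and
$\ex\me^{g_1^2/4}=\sqrt2$.
\end{proof}

\begin{lemma}[Nets; see \citealp{vershynin2010}]\label{lem:net}
A $k$-dimensional Euclidean space contains a set $\mathcal N$ of at most $9^k$
unit vectors such that
$\|\vM\|\le2\max_{\vz\in\mathcal N}|\vz^\top\vM\vz|$ for every symmetric
operator $\vM$ on it.
\end{lemma}

\begin{proof}
Take a maximal $\frac14$-separated set of unit vectors.
The open balls of radius $\frac18$ about them are disjoint and lie in a ball of
radius $\frac98$, so there are at most $9^k$.
Choose a unit vector $\vy$ with $|\vy^\top\vM\vy|=\|\vM\|$, and
$\vz\in\mathcal N$ with $\|\vy-\vz\|\le\frac14$.
Then $|\vy^\top\vM\vy-\vz^\top\vM\vz|\le\|\vM\|/2$.
\end{proof}

\begin{lemma}[Spherical Brascamp--Lieb; \citealp{carlen2004,barthe2006}]
\label{lem:bl}
Let $\vx$ be uniform on the unit sphere of $\mathbb{R}^d$.
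Let unit vectors $\ve_1,\dots,\ve_k$ and weights $c_j>0$ satisfy
$\sum_jc_j\ve_j\ve_j^\top\preceq\frac12\vI$.
If each $f_j$ is a positive measurable function of $\langle\vx,\ve_j\rangle$,
bounded away from $0$ and $\infty$, then
\[
\ex\prod_jf_j^{c_j}\le\prod_j(\ex f_j)^{c_j}.
\]
\end{lemma}

\begin{proof}
Let $\nabla$ and $\Delta$ be the gradient and Laplacian on the sphere.
For $s>0$ define the smooth functions $h_j=\log(\me^{s\Delta}f_j)$ and
$H=\sum_jc_jh_j$.
The heat flow $\me^{s\Delta}f_j$ keeps the bounds of $f_j$, and tends in $L^2$ to
$f_j$ as $s\to0$ and to $\ex f_j$ as $s\to\infty$.
So it suffices to show that $\ex\me^H$ is nondecreasing in $s$.
Since $\partial_sh_j=\Delta h_j+\|\nabla h_j\|^2$, integration by parts gives
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm ds}\,\ex\me^H
=\ex\Big[\me^H\Big(\sum_jc_j\|\nabla h_j\|^2-\|\nabla H\|^2\Big)\Big].
\end{equation}

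Fix a point $\vx$ other than the $\pm\ve_j$, and a unit vector $\vy\perp\vx$.
Put $a_j=\langle\ve_j,\vy\rangle^2$ and $b_j=\langle\ve_j,\vx\rangle^2$.
Then $a_j+b_j\le1$, which implies $a_j/(1-b_j)\le a_j+b_j$, and the hypothesis
gives $\sum_jc_j(a_j+b_j)\le1$.
The heat flow commutes with the orthogonal maps fixing $\ve_j$, so $h_j$ depends
only on $\langle\vx,\ve_j\rangle$.
Its gradient is therefore a multiple of $\ve_j-\langle\ve_j,\vx\rangle\vx$, a
vector of squared length $1-b_j$. Hence
\[
\langle\nabla h_j,\vy\rangle^2=\frac{a_j}{1-b_j}\,\|\nabla h_j\|^2
\le(a_j+b_j)\|\nabla h_j\|^2 .
\]
By Cauchy--Schwarz,
\[
\langle\nabla H,\vy\rangle^2
\le\Big(\sum_jc_j(a_j+b_j)\Big)\Big(\sum_jc_j\|\nabla h_j\|^2\Big)
\le\sum_jc_j\|\nabla h_j\|^2 .
\]
Maximizing over $\vy$ shows that the integrand in \eqref{eq:flow} is nonnegative
almost everywhere.
\end{proof}

\end{document}
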